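# The capacity of higher order time-delay recurrent neural networks with hidden neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time-delay recurrent neural networks of $n$ threshold neurons of a fixed order $p\ge2$ with $l$-step feedback. Only $v$ neurons display the stored sequence, one pattern per step, and the others are hidden. The weights have unrestricted precision and the dynamics is noiseless. Suppose that $n/v$ exceeds a constant depending on $p$ and that $nl\ge v\log n$. We prove that the fully connected network stores all bipolar sequences up to length $n^{p+2}l^{p+1}/v^2$, and not beyond, within a factor that depends only on $p$ and $l$ and is $l^{o(1)}$ as $l\to\infty$. In particular, a sufficiently large fixed number of second-order neurons can replay any string of $l^{3-o(1)}$ bits in real time, using $O(l^2)$ weights. For sparse networks with $W$ weights, in an explicit range of the parameters, we prove that the capacity is exactly $(2+o(1))\,nlW/v^2$.

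*Keywords:* Recurrent neural network; Time-delay system; Hidden neuron; Higher order perceptron; Memory capacity

## 1. Introduction

A recurrent network stores a spatio-temporal sequence by producing it as an orbit. Ma [14] studied this for the time-delay recurrent neural network (TDRNN), whose $n$ neurons are threshold polynomials of order $p$ in the last $l$ states. He showed that the network of full order $p=nl$ stores every sequence compatible with its delay. For $p=l=1$ he showed that almost all sequences of length $n+1$ are storable, although some simple sequences of length five are not. The full order needs exponentially many weights, so the practical question is what delays can achieve at a fixed order.

The familiar answers are proportional to the number of weights. A perceptron stores two bits per weight [9], and the statistical-mechanical analysis of Hebbian delay networks gives a capacity linear in $l$ [15]. Hidden neurons remove the obstructions to storing particular sequences. Lu and Wu [13] use one hidden neuron per pattern, and automata with $m$ states can be simulated by $O(\sqrt m)$ neurons [12]. Counting arguments leave room for much more [1], since there are $2^{\Theta(d^{p+1})}$ threshold polynomials of order $p$ in $d$ variables [3].

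The closest result is due to Doron-Arad, Mehalel and Mossel [10]. They place $\Theta(d^2)$ bits in the weights of one first-order neuron with a window of length $d$. They recover these bits by comparing a weight with the digits found so far, a form of bit extraction [4]. We use the same comparison. Their extraction spends $\Theta(d)$ steps on each digit, whereas a sequence memory must deliver a whole pattern at every step.

In the present paper we show that this can be done at every fixed order $p\ge2$, and we determine how much can be stored. With $v$ visible neurons, the relevant quantity is $k=nl/v$, the size of the feedback window divided by the size of a pattern.

* No TDRNN of fixed order stores more than $(2+o(1))k$ bits per weight, provided $k\gg\log(nl)$ and there are many more weights than visible neurons (Corollary 1).
* For $p\ge2$, sparse networks attain this bound, including its constant, in the range (4) (Theorem 2).
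* For $p\ge2$, fully connected networks attain it within a factor $l^{o(1)}$ as $l\to\infty$, provided $n/v$ exceeds a constant and $k\ge\log n$ (Theorem 3).

Thus the delay acts twice. It increases the number of weights, and it multiplies by almost $l$ the information that each weight yields. The main difficulty is the third statement. The contents of a delay line move at every step, yet one stored number must remain selected while its digits are read. We overcome this with a family of address signals built from a finite Radon transform.

Section 2 describes the model and proves the upper bound. Sections 3 and 4 treat sparse and fully connected networks. Section 5 concludes.

## 2. The TDRNN with hidden neurons and a counting law

Let $X(t)=(x_1(t),\dots,x_n(t))\in\{-1,1\}^n$ be the state, and put $d=nl$. The *window* at time $t$ is $(X(t-1),\dots,X(t-l))\in\{-1,1\}^d$, and its coordinates are the *inputs*. For $t>l$,

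$$x_i(t)=\mathrm{Sgn}\,H_i\big(X(t-1),\dots,X(t-l)\big),\tag{1}$$

where $\mathrm{Sgn}(0)=1$ and $H_i$ is a real multilinear polynomial of degree at most $p$.

The *weights* are the $n$ constant terms and all other nonzero coefficients. Their number is at most $nN$, where $N=\sum_{j\le p}\binom dj$. The first $v$ neurons are *visible*. Logarithms are to base 2.

**Definition 1.** A network *stores* $P_1\cdots P_m$, where $P_t\in\{-1,1\}^v$, if for some initial states $X(1),\dots,X(l)$ the visible part of $X(t)$ equals $P_t$ for all $t\le m$. For $n\le W\le nN$, the *capacity* $C_p(n,l,v;W)$ is the largest $m$ such that every sequence of length $m$ is stored by some network with at most $W$ weights. For full connection we write $C_p(n,l,v)=C_p(n,l,v;nN)$.

For $v=n$ this is the model of [14]. Cover's count does not apply to the hidden states, because they are chosen adaptively by the weights themselves. We shall instead describe each neuron approximately and pay separately for the cases left open.

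A *sketch* of a function $F:\{-1,1\}^d\to\{-1,1\}$ is a function with values in $\{-1,1,?\}$ which equals $F$ wherever it is not $?$.

**Lemma 1.** *Fix $r$ distinct monomials, including the constant one, a probability measure $\mu$ on $\{-1,1\}^d$, and $0<\delta<1$. There is a family $\mathcal F$ with*

$$\log|\mathcal F|\le r\log(1/\delta)+c_0\,r\log(2dr)$$

*such that the sign of every linear combination of these monomials has a sketch $f\in\mathcal F$ with $\mu(f={?})\le\delta$. Here $c_0$ is an absolute constant.*

The proof is given in Appendix A. The lemma is a version of the container lemma for halfspaces of Braverman, Kol, Moran and Saxena [7]. We need the exact coefficient $r$ of $\log(1/\delta)$. We apply the lemma repeatedly, with multiplicative reweighting as in [8].

**Theorem 1.** *Let $\mathcal M$ be the number of orbits $X(1)\cdots X(m)$ of all networks of order $p$ with at most $W$ weights. For $0<\varepsilon\le1$,*

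$$\log\mathcal M\le\sqrt{2(1+\varepsilon)(d+2)Wm}+d+c_1(p+\varepsilon^{-1})\,W\log(2dWm),\tag{2}$$

*where $c_1$ is an absolute constant.*

**Proof.** There are at most $(n(d+1)^p+1)^W$ choices of the monomials used by the neurons. Fix one of them, an integer $1\le R\le6md$, and a number $\theta>1$.

Give every window mass 1, and perform $R$ rounds. In round $a$, treat the neurons $i=1,\dots,n$ in turn:

1. Apply Lemma 1 to the monomials of neuron $i$, with $\mu$ proportional to the current masses and $\delta=1/(\theta nR)$. Choose a sketch $f_{a,i}$ of this neuron.
2. Multiply by $\theta$ the mass of every window at which $f_{a,i}={?}$.

Each step multiplies the total mass by at most $1+1/(nR)$, so the final mass is below $2^{d+2}$. Hence *every* window is left undecided by at most $(d+2)/\log\theta$ of the $nR$ sketches.

For a given orbit, let $u_a$ be the number of pairs $(i,t)$, $l<t\le m$, for which $f_{a,i}$ is undecided at the window of time $t$. Then

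$$u_1+\dots+u_R\le m(d+2)/\log\theta .$$

The family used at each step is determined by the earlier sketches. Therefore the first $a$ rounds have at most $2^{aWJ}$ outcomes, where

$$J=\log\theta+J_0,\qquad J_0=c\log(2dWm),$$

and $c\ge1$ is an absolute constant large enough that $J_0\ge\log(nR)+c_0\log(2dW)$.

The orbit is determined by its initial window, the outcome of the first $a$ rounds, and $u_a$ further bits. Indeed, one runs the sketches of round $a$ and reads one further bit whenever a sketch answers $?$. Averaging over $a$ shows that some $a\le R$ satisfies

$$aWJ+u_a\le Z:=\frac{(R+1)WJ}{2}+\frac{m(d+2)}{R\log\theta}.$$

So there are at most $R\,2^{d+Z}$ orbits for the fixed monomials. Now take

$$\log\theta=J_0/\varepsilon,\qquad R=\Big\lceil\sqrt{2m(d+2)/(WJ\log\theta)}\,\Big\rceil .$$

Then $R\le 6md$ and $J=(1+\varepsilon)\log\theta$. This gives $Z\le\sqrt{2(1+\varepsilon)(d+2)Wm}+WJ$, and (2) follows. □

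**Corollary 1.** *Fix $p\ge1$ and put $k=nl/v$.*

(i) *If $k\ge\log n$, then $C_p(n,l,v;W)=O_p(kW/v)$.*

(ii) *If $k/\log(2d)\to\infty$ and $W/v\to\infty$, then for every fixed $\eta>0$ the fraction of storable sequences of length $\lceil(2+\eta)kW/v\rceil$ tends to zero.*

**Proof.** Let $m=\lceil AkW/v\rceil$ with $A\ge1$. There are at least $2^{AkW}$ sequences of length $m$, and at most $\mathcal M$ of them are storable. Note that $d=kv\le kW$ and $\log(2dWm)=O_p(\log 2d)+\log A$.

In case (i) we have $k\ge l\ge\log 2l$, so $\log2d\le2k$. With $\varepsilon=1$, the right side of (2) is $O_p(\sqrt A\,kW)$. This is less than $AkW$ when $A$ is large.

In case (ii) take $A=2+\eta$. The right side of (2) is $\big(\sqrt{2(1+\varepsilon)A}+o(1)\big)kW$, and $\sqrt{2(1+\varepsilon)A}<A$ for small $\varepsilon$. □

Thus even a typical sequence cannot be stored at more than $(2+o(1))k$ bits per weight under the conditions of (ii). Counting threshold functions alone would allow the order of $nl$ bits per weight, which is $v$ times as many.

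## 3. Memory capacity of the sparse higher order TDRNN

From now on $p\ge2$. We describe networks with states $0,1$. Returning to bipolar states preserves the order and replaces a monomial by a combination of its divisors. In each construction we specify a periodic orbit and check that every neuron obeys its rule along it. A neuron can output any polynomial that takes only the values $0,1$ on the orbit, by comparing it with $1/2$.

Four devices will be used.

*Delay line.* Let $\lambda\le l$. Neurons $z_1,\dots,z_R$ with $z_{i+1}(t)=z_i(t-\lambda)$ make all of $z_1(t-1),\dots,z_1(t-R\lambda)$ available as inputs.

*Clock.* Close such a line into a ring and let a single 1 circulate. For each residue $\tau$ modulo $R\lambda$, one input $e_\tau$ then equals 1 exactly when $t\equiv\tau$.

*Switch.* If the $\Lambda_\tau$ are affine functions of the inputs, then $\sum_\tau e_\tau\Lambda_\tau$ has order two. So a neuron can use a different affine function at each clock phase.

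*Comparison.* Identify a word $a_1\cdots a_b$ of binary digits with $w=\sum_\beta a_\beta2^{-\beta}\in[0,1)$. Then

$$a_\beta=\mathbf 1[\,w-V_\beta\ge0\,],\qquad V_\beta=2^{-\beta}+\sum_{\alpha<\beta}a_\alpha2^{-\alpha}.\tag{3}$$

A word being read needs, on average, storage for only half of its digits. The next construction staggers the words so that they share this storage.

**Lemma 2.** *Let $K\ge1$, let $q$ be a positive multiple of $l$, and put $b=Kq$. Let $g,A_1,\dots,A_p$ be pairwise coprime, and put $\Omega=gA_1\cdots A_p$. Suppose that*

$$n\ge\Big\lceil\frac vK\Big\rceil\frac{K(K+1)}2\,\frac ql+\frac bl+K\Big(g+\sum_jA_j\Big)+v(g+1).$$

*Then every sequence of period $b\Omega$ is stored by a network whose number of weights is at most*

$$vg\Big(\prod_j(A_j+1)+O_K(b^2)\Big)+O(n).$$

**Proof.** We use a clock of period $b$, which takes $b/l$ neurons. Each visible neuron has its own *module* of $g$ readers $F_\gamma$, $\gamma\in\mathbb Z_g$. The output of the module is $o(t)=\sum_\gamma F_\gamma(t)$, and the visible neuron copies $o(t-1)$.

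Group the modules into $\lceil v/K\rceil$ teams, each having at most one module of each class $\kappa\in\{0,\dots,K-1\}$. A module of class $\kappa$ holds arbitrary words $w_\omega$, $\omega\in\mathbb Z_\Omega$, of $b$ digits. It is to output word $\omega$ during the $b$ steps starting at time $\omega b+\kappa q$.

*Addresses.* Each class has rings of lengths $A_1,\dots,A_p,g$, each containing a single 1. Their rule is

$$y_i(t)=e\,y_{i-1}(t-1)+(1-e)\,y_i(t-1),\qquad e=e_{\kappa q-1}.$$

While word $\omega$ is being read, the ring states at time $t-1$ mark $\omega$ modulo the respective lengths. Denote the first $p$ rings by $y_{j,i}$ and the last by $s_\gamma$.

*Earlier digits.* Call the times $iq,\dots,(i+1)q-1$ *stage* $i$. A team has one delay line of $q/l$ neurons for each unordered pair $\{\kappa,\kappa'\}$ of classes, with $\kappa=\kappa'$ allowed. This makes $K(K+1)/2$ lines. The first neuron $z$ of the line $\{\kappa,\kappa'\}$ is a switch:

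* If $t$ lies in a stage $\equiv\kappa'\pmod K$, then $z(t+1)$ is the output $o(t)$ of the module of class $\kappa$.
* If $t$ lies in a stage $\equiv\kappa\pmod K$, then $z(t+1)$ is the output $o(t)$ of the module of class $\kappa'$.
* Otherwise $z(t+1)=z(t+1-q)$.

A missing module has output zero.

A word of class $\kappa$ occupies $K$ consecutive stages, congruent to $\kappa,\kappa+1,\dots,\kappa-1$. A digit produced in its stage $\equiv\kappa'$ enters the line $\{\kappa,\kappa'\}$. No later stage of the word is congruent to $\kappa$ or $\kappa'$, so the digit circulates there until the word is finished.

Consequently, whenever a digit is due, every digit of the same word produced at least two steps earlier is an input, at a position determined by the clock. The immediately preceding digit is the last output of the active reader. Hence the number $V_\beta$ in (3) is supplied to each reader by a switch $V\ge0$ with $O(b^2)$ terms.

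*Readers.* Let

$$F_\gamma(t)=\mathbf 1\Big[\sum_{\substack{\omega\in\mathbb Z_\Omega\\ \omega\equiv\gamma\ (g)}}w_\omega\prod_{j=1}^p y_{j,\,\omega\bmod A_j}(t-1)-V-2\big(1-s_\gamma(t-1)\big)\ge0\Big].$$

By the Chinese remainder theorem, the sum always equals a single word. If $s_\gamma(t-1)=0$, the output is therefore zero. Otherwise the sum is the current word, and (3) gives the required digit.

The number of neurons used is at most the stated bound, and any others are left idle. In bipolar variables, each reader has at most $\prod_j(A_j+1)+O(b^2)$ weights. The first neurons of the $O_K(v)$ lines have $O(bg)$ weights each. The visible neurons have $O(g)$ each, and all other neurons have $O(1)$. □

**Theorem 2.** *Fix $p\ge2$ and put $k=nl/v$. Suppose that $n\to\infty$ and*

$$1\ll v\ll n,\qquad \log n\ll k\ll n^{p/2},\qquad vk^2\ll W\ll n^{p+1},\tag{4}$$

*where $a\ll b$ means $a/b\to0$. Then*

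$$C_p(n,l,v;W)=(2+o(1))\,\frac{nlW}{v^2}.$$

*For every fixed $\eta>0$, all sequences shorter than $(2-\eta)nlW/v^2$ are eventually storable, and almost none longer than $(2+\eta)nlW/v^2$ is.*

**Proof.** Since $l\le k\ll n^{p/2}$, we have $\log2d=O(\log n)$. The upper bound is thus Corollary 1(ii).

For the lower bound, fix $K$ and $0<\zeta<1$, and let

$$q=l\Big\lfloor\frac{2(1-\zeta)n}{(K+1)v}\Big\rfloor,\qquad\text{so that}\qquad b\sim2(1-\zeta)\frac K{K+1}\,k .$$

By (4), there is $Y$ with $\max(k^2,W/n)\ll Y\ll\min(n^p,W/v)$. By the prime number theorem, there are distinct primes with $A_j\sim Y^{1/p}$ and $g\sim(1-\zeta)W/(vY)$.

In the neuron count of Lemma 2, the first term is $(1-\zeta+o(1))n$ and the others are $o(n)$. Since $b^2\ll Y$ and $n\le vk^2\ll W$, the number of weights is $(1-\zeta+o(1))W$. The period is

$$b\Omega\sim2(1-\zeta)^2\frac K{K+1}\,\frac{kW}v .$$

Let $K\to\infty$ and $\zeta\to0$. □

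For example, take $p=2$, $v\sim n^{1/2}$, $l\sim n^{1/4}$ and $W\sim n^{5/2}$. The capacity is then $(2+o(1))n^{11/4}$.

## 4. Memory capacity of the fully connected higher order TDRNN

In Lemma 2, the words are stored only on monomials of the most recent state. This uses about $n^p$ of the $(nl)^p$ monomials available to a neuron. To use the others, we need addresses that keep selecting the same word while they travel along the delay lines.

The next lemma provides almost $l$ such addresses on one line. It combines the carry-free digits of Behrend [5] with the inversion of the finite Radon transform [6]. Put

$$E(l)=2^{\sqrt{\log(4l)\,\log\log(4l)}}.$$

Then $E(l)\ge2$, and $E(l)=l^{o(1)}$ as $l\to\infty$.

**Lemma 3.** *Fix $p$. For all sufficiently large $l$ there exist:*

* *a multiple $L$ of 4, with $L\le l/2$;*
* *a set $G$ of $L/4$ even numbers in $[0,L)$, and a set $S\supset\{0,\dots,p\}$ of nonnegative integers, with $G+S\subset[0,L)$;*
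* *$M$ signals $\xi_h:\{0,\dots,L-1\}\to\{0,1\}$, where $l\,E(l)^{-O(1)}\le M\le L$;*
* *functions $u_{h,i}:S\to\mathbb R$ for $0\le i\le p$.*

*For every $h$ and every $\tau\in G$, they have the following properties.*

(a) *At most one of $\xi_h(\tau),\dots,\xi_h(\tau+p)$ equals 1.*

(b) *If $\xi_h(\tau+i)=0$, then $\sum_{s\in S}u_{h',i}(s)\,\xi_h(\tau+s)=\mathbf 1[h'=h]$ for all $h'$.*

**Proof.** Let $D=\lceil\sqrt{\log l/\log\log l}\,\rceil$, and let $Q$ be the largest prime with $(2DQ)^D\le l/2$. For large $l$ we have $D\ge2$ and $Q>p$. Put $B=2DQ$ and $L=B^D$. Bertrand's postulate gives $L>l/2^{D+1}$.

Write the numbers below $L$ with $D$ digits in base $B$. Let $\bar\tau\in\mathbb F_Q^D$ be the digit vector of $\tau$ reduced modulo $Q$, with the lowest digit first.

Let $S$ consist of the numbers whose digits are all below $Q$. Then $s\mapsto\bar s$ is a bijection from $S$ to $\mathbb F_Q^D$. At least $\frac L2(1-\frac1{2D})^D\ge L/4$ even numbers have all digits below $B-Q$. Let $G$ consist of $L/4$ of them. Adding $\tau\in G$ and $s\in S$ produces no carry, so

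$$\tau+s<L,\qquad\overline{\tau+s}=\bar\tau+\bar s .$$

Let $h$ range over the vectors of $\mathbb F_Q^D$ with first coordinate 1. Their number is

$$M=Q^{D-1}=\frac{L}{(2D)^DQ}\ge l\,E(l)^{-O(1)}.$$

Define

$$\xi_h(\tau)=\mathbf 1[\,h\cdot\bar\tau=0\,],\qquad u_{h,i}(s)=Q^{1-D}\big(1-Q\,\mathbf 1[\,h\cdot\bar s=i\,]\big).$$

For $\tau\in G$, the function $s\mapsto\xi_h(\tau+s)$ is the indicator of the hyperplane

$$\Pi=\{\bar s:h\cdot\bar s=-h\cdot\bar\tau\},$$

which has $Q^{D-1}$ points. In particular, $\xi_h(\tau+i)=1$ exactly when $i=-h\cdot\bar\tau$ in $\mathbb F_Q$. This proves (a).

If $h'\ne h$, the two vectors are linearly independent. Exactly $Q^{D-2}$ points of $\Pi$ then satisfy $h'\cdot\bar s=i$, and the sum in (b) is 0. If $h'=h$ and $\xi_h(\tau+i)=0$, no point of $\Pi$ satisfies this equation, and the sum is 1. □

**Theorem 3.** *For every $p\ge2$ there is a constant $c=c(p)$ such that, whenever $n\ge cv$,*

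$$C_p(n,l,v)\ge E(l)^{-c}\,\frac{n^{p+2}l^{p+1}}{v^2}.\tag{5}$$

*If also $nl\ge v\log n$, then*

$$C_p(n,l,v)\le c\,\frac{n^{p+2}l^{p+1}}{v^2}.\tag{6}$$

**Proof.** Inequality (6) is Corollary 1(i) with $W=nN=O_p(n^{p+1}l^p)$. We prove (5). Constant factors may be absorbed in $E(l)^{-c}$.

Suppose first that $l$ is too small for Lemma 3, and hence bounded in terms of $p$. Use one-step feedback only, and apply Lemma 2 with $K=1$ and $q=g$. Take for $g$ the largest power of 2 not exceeding $n/(10v)$. Take for $A_j$ a prime in $(n/(2^{j+1}p),\,n/(2^jp)]$, which is odd when $n$ is large enough. At most $5vg+n/2\le n$ neurons are needed. The period $g^2\prod_jA_j$ is at least a constant times $n^{p+2}/v^2$.

Now suppose that Lemma 3 applies. Put $A=\lfloor n/(4p)\rfloor$, and let $g$ be the largest power of 2 not exceeding $n/((8p+22)v)$. Choose primes $A_j\in(AM/2^j,\,AM/2^{j-1}]$ for $1\le j\le p$. They are distinct, and we may assume that they are odd because $M\to\infty$ with $l$. Put $\Omega=gA_1\cdots A_p$.

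Write $t=\pi L+\tau$ with $0\le\tau<L$. We call $\pi$ the *frame* and $\lfloor\pi/g\rfloor$ the *epoch* of $t$. The time $t$ is *good* if $\tau\in G$. Each epoch has $b=gL/4$ good times, no two of them consecutive. We use a clock of period $gL$, which takes $g$ neurons. Since $2L\le l$, the whole preceding frame is always in the window.

*Step 1. Counters.* For $T\le A'L$, a counter modulo $T$ is built from $A'$ neurons. Assign to each residue a distinct pair consisting of a neuron and a position in the frame. In frame $\pi$, only the pair assigned to $\lfloor(\pi+\sigma)/g\rfloor\bmod T$ fires, where $\sigma$ is a fixed offset.

At each clock phase, a counter neuron either outputs zero or copies one input from the preceding frame. It is therefore a switch. Likewise, every function of the clock phase and the counter's value in the preceding frame is a switch.

We use a counter modulo $A_j$ with $A$ neurons and offset 2 for each $j$. We also use one counter modulo $g$ with at most $g$ neurons and offset 1. The last counter gives, for each $\gamma\in\mathbb Z_g$, a switch $I_\gamma$. It equals 0 at the good times of the epochs congruent to $\gamma$ modulo $g$, and 1 at all other times.

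*Step 2. Addresses.* For each $j$, assign to the residues $r\in\mathbb Z_{A_j}$ distinct pairs $(\lambda_j(r),h_j(r))$, where $\lambda_j(r)\in\{1,\dots,A\}$ and $h_j(r)$ indexes a signal. This is possible because $A_j\le AM$. Introduce neurons $y_{j,\lambda}$, $1\le\lambda\le A$, with

$$y_{j,\lambda}(\pi L+\tau)=\mathbf 1[\lambda=\lambda_j(r)]\;\xi_{h_j(r)}(\tau),\qquad r=\lfloor(\pi+1)/g\rfloor\bmod A_j .$$

They are switches by Step 1. For $0\le i\le p$, define the linear forms

$$U_{j,r,i}=\sum_{s\in S}u_{h_j(r),i}(s)\,y_{j,\lambda_j(r)}(t-L+s),\qquad \Delta_i=\sum_{j,\lambda}y_{j,\lambda}(t-L+i).$$

Their coefficients do not depend on $t$.

Let $t=\pi L+\tau$ be a good time in epoch $\omega$. Each time $t-L+s$ lies in frame $\pi-1$, at position $\tau+s$. In that frame the $j$th group of address neurons carries the signal of $\omega\bmod A_j$.

By Lemma 3(a), each group contributes to at most one $\Delta_i$. There are $p$ groups and $p+1$ indices, so some $\Delta_i$ vanishes. By Lemma 3(b),

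$$\Delta_i=0\quad\Longrightarrow\quad U_{j,r,i}=\mathbf 1[\,r\equiv\omega\ (\mathrm{mod}\ A_j)\,]\quad\text{for all }j,r.\tag{7}$$

*Step 3. Readers.* Each visible neuron has four modules. A module holds arbitrary words $w_\omega$, $\omega\in\mathbb Z_\Omega$, of $b$ digits. It has $g(p+1)$ readers $F_{\gamma,i}$ and a delay line of $g$ neurons, with delay $L$ between successive neurons. The first neuron $z(t)$ of the line is the logical OR of the readers at time $t-1$.

Let $t_1<\dots<t_b$ be the good times of epoch $\omega$. We require $z(t_\beta+1)$ to be digit $\beta$ of $w_\omega$. For $\alpha<\beta$ we have

$$1\le t_\beta-(t_\alpha+1)\le gL .$$

So at time $t_\beta$ all earlier digits are inputs, at positions determined by the clock. Hence there is a switch $V$ that equals $V_\beta$ at time $t_\beta$ and zero at the times that are not good. Define

$$F_{\gamma,i}(t)=\mathbf 1\Big[\sum_{\substack{\omega'\in\mathbb Z_\Omega\\ \omega'\equiv\gamma\ (g)}}w_{\omega'}\prod_{j=1}^pU_{j,\,\omega'\bmod A_j,\,i}-V-\Gamma\,(\Delta_i+I_\gamma)\ge0\Big].$$

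Here $\Gamma$ exceeds the absolute value of the first two terms together on every window. The polynomial has order at most $p$.

If $\Delta_i+I_\gamma\ge1$, the reader outputs zero. Otherwise $t$ is a good time, $\gamma\equiv\omega\pmod g$, and $\Delta_i=0$. By (7) and the Chinese remainder theorem, the sum is then $w_\omega$. By (3), the reader outputs the required digit. At each good time at least one reader is in this second case, so $z$ behaves as required.

*Step 4. Output.* During each frame, the neurons $z$ of the four modules carry $L$ digits in total, at fixed positions. All these positions lie in the same frame as the corresponding good times, because good positions are at most $L-2$. The visible neuron is a switch that displays these digits during the next frame, one per step. It can therefore display any sequence of period $gL\Omega$.

The total number of neurons is at most

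$$2g+2pA+v+4vg(p+2)\le2pA+(4p+11)vg\le n .$$

Finally, for some $c'=c'(p)>0$,

$$gL\Omega\ge2^{-p(p+1)/2}\,g^2L\,(AM)^p\ge c'\,\frac{n^{p+2}M^{p+1}}{v^2}.$$

The bound on $M$ in Lemma 3 gives (5). □

By Theorem 3, for fixed $p\ge2$ and fixed $n\ge c(p)$,

$$C_p(n,l,1)=l^{\,p+1-o(1)}\qquad(l\to\infty).$$

There are only $2^{\Theta(l^{p+1})}$ such networks as Boolean maps [3]. Thus, up to a factor $l^{o(1)}$, all the information that the network can contain can be played back at one bit per step. In particular, every string of $m$ bits is stored by a fixed number of second-order neurons with delay $m^{1/3+o(1)}$, and the exponent $1/3$ is optimal.

**Remark.** The initial hidden states can be made independent of the stored sequence. Add one neuron that fires only at time $l$. Its $l$ delayed copies, given large weights, force $X(l+1),\dots,X(2l)$ onto the intended orbit. This costs $O(nl)$ further weights, which is $o(W)$ under (4).

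## 5. Conclusion

We have bounded the number of orbits of a TDRNN of any order, and we have shown that networks of every fixed order $p\ge2$ with hidden neurons essentially attain the bound. In the sparse range (4), each weight stores $(2+o(1))nl/v$ bits. Under full connection, with $n\ge cv$ and $nl\ge v\log n$, the capacity is $n^{p+2}l^{p+1}/v^2$ within a factor $E(l)^{O(1)}$.

These results concern exact arithmetic. Precise weights are unavoidable, since $W$ weights of $B$ bits each, together with their positions and the initial window, carry at most $W(B+O_p(\log 2d))+d$ bits. No basin of attraction is claimed.

Two questions remain open here. We do not know whether the factor $E(l)^{-c}$ in (5) can be replaced by a constant. For first-order networks we have proved only the upper bound, because both constructions use products of a clock input with a stored digit.

## Appendix A. Proof of Lemma 1

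The proof combines a basis of maximal volume [2] with the sampling argument for $\varepsilon$-nets [11].

Let $\phi(z)\in\{-1,1\}^r$ be the vector of the given monomials, and let $F(z)=\mathrm{Sgn}(w\cdot\phi(z))$. After slightly increasing the constant term and rescaling, $w$ satisfies $F(z)\,w\cdot\phi(z)\ge1$ for all $z$. The vectors $\phi(z)$ span $\mathbb R^r$, so this system of inequalities has a vertex. Replace $w$ by that vertex. Cramer's rule gives $|w_j|\le r!$, and so

$$1\le|w\cdot\phi(z)|\le r\cdot r!\quad\text{for all }z .$$

Put $\rho=1/(4r)$. Let $\mathcal Y$ be the set of numbers $\pm(1+\rho)^i$, $i\ge0$, of absolute value at most $r\cdot r!$. Then $|\mathcal Y|\le(2r)^{O(1)}$.

A *certificate* is a list of at most $r$ pairs $(z_j,y_j)\in\{-1,1\}^d\times\mathcal Y$ for which the $\phi(z_j)$ are linearly independent. It defines a function $f$ as follows. If

$$\phi(z)=\sum_ja_j\phi(z_j)\quad\text{and}\quad\Big|\sum_ja_jy_j\Big|>\rho\sum_j|a_jy_j|,\tag{A.1}$$

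then $f(z)$ is the sign of $\sum_ja_jy_j$. Otherwise $f(z)={?}$.

If $|w\cdot\phi(z_j)-y_j|\le\rho|y_j|$ for all $j$, then $f$ is a sketch of $F$. Indeed, for $z$ in (A.1),

$$\Big|w\cdot\phi(z)-\sum_ja_jy_j\Big|\le\rho\sum_j|a_jy_j| .\tag{A.2}$$

There are at most $\Theta=(2^d|\mathcal Y|+1)^r$ certificates. Draw $s=\lfloor\delta^{-1}\ln\Theta\rfloor+1$ independent points from $\mu$. The probability that some certificate with $\mu(f={?})>\delta$ decides all these points is at most $\Theta e^{-\delta s}<1$. Fix a sample $T$ for which this does not happen.

Let $\mathcal F$ consist of the functions defined by certificates whose points lie in $T$. Then $|\mathcal F|\le(s|\mathcal Y|+1)^r$, which gives the stated bound. It remains to find, for each $F$, a sketch in $\mathcal F$ that decides every point of $T$.

Put $\psi(z)=\phi(z)/(w\cdot\phi(z))$. Among the vectors $\psi(z)$, $z\in T$, choose a basis $\psi(z_j)$ of their span with maximal volume. Choose $y_j\in\mathcal Y$ with the sign of $w\cdot\phi(z_j)$ and with

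$$|y_j|\le|w\cdot\phi(z_j)|\le(1+\rho)|y_j| .$$

The resulting $f$ belongs to $\mathcal F$ and is a sketch of $F$.

For $z\in T$, write $\psi(z)=\sum_j\alpha_j\psi(z_j)$. Replacing $\psi(z_j)$ by $\psi(z)$ multiplies the volume by $|\alpha_j|$, so $|\alpha_j|\le1$. The coefficients of $\phi(z)$ are $a_j=\alpha_j\,(w\cdot\phi(z))/(w\cdot\phi(z_j))$. Hence $|a_jy_j|\le|w\cdot\phi(z)|$, and

$$\rho\sum_j|a_jy_j|\le\tfrac14|w\cdot\phi(z)| .$$

Inequality (A.2) holds for every $\phi(z)$ in the span of the $\phi(z_j)$. It gives $|\sum_ja_jy_j|\ge\frac34|w\cdot\phi(z)|$, so (A.1) holds. Thus $f$ decides all of $T$, and $\mu(f={?})\le\delta$. □
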